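# Optimal Parameter Counts for Lifting Group-Invariant Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifting embedding evaluates one invariant map of a reduced space on $N$ linear combinations of isomorphic copies of a representation. For finite groups, Chen proved that $2D+1$ generic combinations preserve orbit separation and bi-Lipschitz stability in dimension $D$, and that $mn+m+n$ suffice for $n$ copies of an $m$-dimensional representation. We replace these bounds by optimal ones. First, $(h+1)n$ generic combinations suffice, where $n$ is the largest multiplicity and $h$ is the length of the longest chain of fixed subspaces. This bound does not involve the dimensions, and it is attained for all $h$ and $n$. Second, for every list of dimensions and multiplicities we find the exact number of combinations needed in the worst case over finite groups. For a single block with $m,n\ge2$ it is $mn$. Third, we determine the compact group actions that admit a bi-Lipschitz lifting. The main tool is a theorem on disjoint subfamilies with equal joins in a finite lattice, proved by equivariant topology.

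**Keywords:** group invariance; orbit separation; bi-Lipschitz embeddings; polarization; Dold's theorem

## 1. Introduction

Signals known up to phase, unordered point clouds and unlabeled graphs are all points of a quotient $\mathcal V/G$ of an inner product space by a group of isometries. To compute with them, one wants an invariant map into Euclidean space that separates orbits and is bi-Lipschitz for the quotient metric [1]. Max filters supply such a map for every finite group [2,3], but they can be expensive to evaluate on a large space.

Often $\mathcal V$ consists of many copies of a few small representations. One can then form linear combinations of the copies and apply an invariant of the small space. For polynomial invariants this is polarization, whose effect on orbit separation was studied in [4,5]. Chen [6] developed it into a *lifting framework* for general invariant maps. For finite $G$, a dimension count in the style of [7] shows that $2D+1$ generic combinations separate orbits, where $D=\dim\mathcal V$, and that $mn+m+n$ suffice on $(\mathbb F^m)^{\oplus n}$ [6, Theorems 1 and 2]. Every orbit-separating lift of a bi-Lipschitz map is then bi-Lipschitz [6, Theorem 3]. The extension to infinite compact groups is posed as an open problem in [6, Section 6].

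More is known for $S_m$ permuting the coordinates of $\mathbb R^m$, where the lift is the sorting embedding of [8]. There $m(n-1)+1$ combinations suffice [9]. Lester and Sørensen [10] obtained $O(n\log m\log\log m)$, building on Matoušek, Přívětivý and Škovroň [11] and on lemmas of Hair and Sahai. For infinite groups, Balan and Dock [12] showed that the lift of the norm is unstable for $U(m)$ with $m\ge2$. Anderson [13] constructed a stable lift for every compact group, but it starts from an embedding of at least $2m$ copies and uses a continuum of parameters.

### 1.1. Our Contributions

Let $n\geq 2$ be the largest multiplicity in $\mathcal V$.

1. **A dimension-free bound.** For finite $G$, $(h+1)n$ generic parameters preserve orbit separation and the bi-Lipschitz property. Here $h$ is the length of the longest chain of fixed subspaces of the reduced space. The bound is sharp for every $h$ and $n$ (Theorem 1).
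2. **The exact bound in terms of dimensions.** We find the optimal replacement for $2D+1$ for every list of dimensions and multiplicities. It is at most $\max\{D,2n\}$. The optimal replacement for $mn+m+n$ is $mn$ when $m\ge2$ (Theorem 2).
3. **Compact groups.** A bi-Lipschitz map has a bi-Lipschitz lift exactly when the identity component acts on the repeated summands trivially (over $\mathbb R$) or through a torus (over $\mathbb C$) (Theorem 3).

The lower bounds hold for all parameters, not only generic ones. The upper bounds do not need the semi-algebraicity assumed in [6].

### 1.2. Notations

We let $\mathbb F\in\{\mathbb R,\mathbb C\}$, $C_{\mathbb F}=\dim_{\mathbb R}\mathbb F$ and $[N]=\{1,\dots,N\}$. Other dimensions are over $\mathbb F$. Norms are Euclidean, $^*$ is the conjugate transpose, and $e_i$ are the standard basis vectors. The quotient distance is $d(x,y)=\min_{g\in G}\|x-gy\|$. An invariant map is called *injective* or *bi-Lipschitz* if the map it induces on orbits is.

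A property is *generic* if it holds outside the zero set of a nonzero real polynomial, and hence almost everywhere. Vectors in $\mathbb F^n$ have *full spark* if any $n$ or fewer of them are independent. The *height* of a poset is the largest number of strict inequalities in a chain.

### 1.3. Outline

Section 2 recalls the construction and introduces the condition on parameters that we verify. Section 3 states the results and their consequences. Section 4 contains the proofs for finite groups and Section 5 the proof for compact groups. Section 6 lists remaining questions.

## 2. Lifting Framework: Construction and Synchronizing Parameters

### 2.1. The Lifting Construction

Following [6], a *basic lifting structure* consists of the following data:

- a compact group $G$ acting continuously by linear isometries on spaces $\mathcal V_\ell\cong\mathbb F^{m_\ell}$, $1\le\ell\le L$;
- the orthogonal sum $\mathcal V=\bigoplus_\ell\mathcal V_\ell^{\oplus n_\ell}$;
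- an invariant map $f$ from the *reduced space* $\widehat{\mathcal V}=\bigoplus_\ell\mathcal V_\ell$ to a Euclidean space.

All $m_\ell,n_\ell$ are positive, and the $\mathcal V_\ell$ need not be irreducible. Put
$$D=\sum_\ell m_\ell n_\ell,\qquad n=\max_\ell n_\ell .$$
We assume $n\ge2$, since otherwise $\mathcal V=\widehat{\mathcal V}$.

An element $X\in\mathcal V$ is a list of blocks $X_\ell\in\mathbb F^{m_\ell\times n_\ell}$, on which $G$ acts from the left. A *family of $N$ parameters* is $\mathbf A=(\alpha^{(j)})_{j\in[N]}$ with $\alpha^{(j)}=(\alpha^{(j)}_\ell)_\ell\in\bigoplus_\ell\mathbb F^{n_\ell}$. It defines equivariant linear maps $\Pi_j:\mathcal V\to\widehat{\mathcal V}$ and the lift $F_{\mathbf A}$ by
$$\Pi_jX=\big(X_\ell\alpha^{(j)}_\ell\big)_{\ell=1}^L,\qquad F_{\mathbf A}(X)=\big(f(\Pi_jX)\big)_{j=1}^N .$$

### 2.2. Synchronizing Parameters

Each $\Pi_jY$ may be aligned with $\Pi_jX$ by a different group element. We ask that one of these elements align all of $Y$ with $X$.

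**Definition 1.** The family $\mathbf A$ is *synchronizing* if there is a constant $C$ such that, for all $X,Y\in\mathcal V$ and $g_1,\dots,g_N\in G$,
$$\min_{j}\|X-g_jY\|\le C\max_{j}\|\Pi_j(X-g_jY)\|. \tag{1}$$

**Lemma 1.** *Let $\mathbf A$ be synchronizing. If $f$ is injective, so is $F_{\mathbf A}$. If $f$ is bi-Lipschitz, so is $F_{\mathbf A}$.*

*Proof.* In (1), choose $g_j$ attaining $d(\Pi_jX,\Pi_jY)$. This gives $d(X,Y)\le C\max_jd(\Pi_jX,\Pi_jY)$. Equivariance gives $d(\Pi_jX,\Pi_jY)\le\|\Pi_j\|\,d(X,Y)$. Both claims follow. ∎

**Definition 2.** The *height* $h$ of the action on $\widehat{\mathcal V}$ is the height of the poset of fixed subspaces
$$\widehat{\mathcal V}^H=\{v:gv=v\text{ for all }g\in H\},\qquad H\le G.$$

Clearly $h\le\dim\widehat{\mathcal V}$. For finite $G$, taking pointwise stabilizers shows that $h\le\lambda(G)$, the height of the subgroup lattice. The number $\lambda(G)+1$ already appears in Domokos's bound on the Helly dimension of a finite group [5].

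## 3. Orbit Separation and Bi-Lipschitz Stability with Optimal Bounds

### 3.1. Sharp Bounds for General Finite Groups

**Theorem 1.** *Consider a basic lifting structure with $G$ finite. If*
$$N\ge(h+1)\,n,$$
*then a generic family of $N$ parameters is synchronizing. Hence $F_{\mathbf A}$ is injective if $f$ is, and bi-Lipschitz if $f$ is.*

*Conversely, for every $h\ge0$ and $n\ge2$, over either field, there is a finite group action with these values for which no lift with fewer than $(h+1)n$ parameters is injective.*

The next theorem gives the best bound that depends only on the dimensions and multiplicities.

**Theorem 2.** *Fix $\mathbb F$ and $(m_\ell,n_\ell)_{\ell=1}^L$, and put*
$$N_*=\max\Big\{\,1+\sum_{\ell:\,n_\ell\ge2}(m_\ell n_\ell-1),\ \ 2n-2+C_{\mathbb F}\Big\}.$$

*(i) For every finite group action with these data and every $N\ge N_*$, a generic family of $N$ parameters is synchronizing.*

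*(ii) There is a finite group action with these data for which no lift with fewer than $N_*$ parameters is injective.*

*In particular, $N_*=mn$ for $\mathcal V=(\mathbb F^m)^{\oplus n}$ with $m,n\ge2$.*

**Remark 1.** For the sorting embedding with $m$ large, the bound of [10] is smaller than ours. That bound does not extend to subgroups: Section 4.5 shows that the alternating group on $m+1$ letters needs $mn$ parameters. For a general finite group with $L=1$ and $\mathbb F=\mathbb R$, a generic linear functional turns orbits into multisets of $|G|$ points of $\mathbb R^n$. In this way [10] yields $O(n\log|G|\log\log|G|)$. Theorem 1 improves on this too, since $h\le\log_2|G|$, and $h$ can be far smaller.

**Corollary 1.** *If a finite group acts freely on $\widehat{\mathcal V}\setminus\{0\}$, then $2n$ generic parameters are synchronizing. For $\langle e^{2\pi i/r}\rangle$ acting on $\mathbb C^{\oplus n}$ with $r\ge3$, no lift with fewer parameters is injective.*

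*Proof.* Here $h\le1$. The second claim is Lemma 6 below. ∎

For multisets of three points in $\mathbb R^n$, the least number of sorted projections was known to lie between $2n$ and $3n-2$ [10, Theorem 1.2], with the value $2n$ verified for $n\le4$. Theorem 2 closes this gap.

**Corollary 2.** *Let $S_3$ permute the rows of $X\in\mathbb R^{3\times n}$. For $2n$ generic vectors $\alpha^{(j)}$, the map $X\mapsto(\operatorname{sort}(X\alpha^{(j)}))_j$ is bi-Lipschitz. Thus the least number of sorted projections is exactly $2n$.*

*Proof.* Split $\mathbb R^3$ into the constants and the plane of vectors with sum zero. Theorem 2 gives (1) for the plane. The constant component of $X-g_jY$ does not depend on $j$, so it satisfies the same bound once the $\alpha^{(j)}$ span $\mathbb R^n$. Apply Lemma 1. ∎

For graphs on $k$ vertices with $n$ edge features, the bound of [6] is $k^2n+k^2+n$. The true order is $kn$.

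**Corollary 3.** *Let $S_k$, $k\ge4$, act on $\widehat{\mathcal V}=\mathbb R^{k\times k}$ by conjugation, and let $\mathcal V=\widehat{\mathcal V}^{\oplus n}$. Generic families with $N\ge3kn/2$ are synchronizing. No lift with $N\le\lfloor k/2\rfloor(n-1)$ is injective.*

*Proof.* By [14], $\lambda(S_k)=\lceil3k/2\rceil-b(k)-1$, where $b(k)\geq1$ is the binary digit sum. So $h+1\le3k/2$, and Theorem 1 applies.

For the lower bound, put $r=\lfloor k/2\rfloor$ and label $2r$ vertices by $\mathbb Z_r\times\{\pm\}$. Let $y_i$ be the adjacency matrix of the two arcs $(i,\pm)\to(i+1,\pm)$. Let $x_i=y_i$ for $i\ne0$, and let $x_0$ have the arcs $(0,\pm)\to(1,\mp)$. The $y_i$ together form two cycles and the $x_i$ form one, so no permutation takes every $y_i$ to $x_i$. If any one index is omitted, both sides form two paths, and such a permutation exists.

Split the parameters into $r$ groups of size at most $n-1$, and let the row vector $a_i\neq0$ annihilate group $i$. Put $X=\sum_it_i\,x_i\otimes a_i$ and $Y=\sum_it_i\,y_i\otimes a_i$. Then $\Pi_jX\in G\,\Pi_jY$ for every $j$. For each $g$, the difference $X-gY$ is a nonzero linear function of $(t_i)$. Hence $X\notin GY$ for generic $(t_i)$. ∎

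### 3.2. Bi-Lipschitz Stability for General Compact Groups

Let $G'$ be the group of operators by which $G$ acts on $\widehat{\mathcal V}'=\bigoplus_{\ell:\,n_\ell\ge2}\mathcal V_\ell$. It is a compact Lie group. Let $T$ be its identity component, and let $h_T\le\dim\widehat{\mathcal V}'$ be the height of the action of $T$ on $\widehat{\mathcal V}'$.

**Theorem 3.** *Consider a basic lifting structure with $G$ compact.*

*(i) Suppose that $T$ is trivial, or that $\mathbb F=\mathbb C$ and $T$ is abelian. Then a generic family of $N\ge[G':T]\max\{4,h_T+1\}\,n$ parameters is synchronizing.*

*(ii) In every other case, for each Lipschitz $f$ and each finite family $\mathbf A$, there are $Y,X_t\in\mathcal V$ with*
$$d(X_t,Y)\ge t,\qquad\|F_{\mathbf A}(X_t)-F_{\mathbf A}(Y)\|=O(t^2)\quad(t\downarrow0).$$

*Consequently, a bi-Lipschitz $f$ has a bi-Lipschitz lift if and only if the hypothesis of (i) holds.*

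Part (i) covers complex torus actions with arbitrary weights, as well as multisets of complex vectors each known up to phase. Part (ii) covers $O(m)$, $SO(m)$, $U(m)$ and $SU(m)$ for $m\ge2$.

## 4. Proofs of Theorem 1 and Theorem 2

In this section $G$ is finite.

### 4.1. Reduction to Linear Algebra

We use a variant of the rank criterion for sorting embeddings in [8, Proposition 3.8]. Fix $\mathbf g=(g_1,\dots,g_N)\in G^N$. For $J\subseteq[N]$ and $j\in[N]$, define subspaces of $\mathcal V^2$ by
$$S_J=\{(X,Y):\Pi_i(X-g_iY)=0\text{ for all }i\in J\},\qquad K_j=\{(X,Y):X=g_jY\},$$
and put $S=S_{[N]}$.

Call $\mathbf A$ *regular* if each $(\alpha_\ell^{(j)})_j$ has full spark and all the numbers $\dim S_J$ and $\dim(S_J\cap K_j)$ take their minimum values as functions of $\mathbf A$. These are maximal rank conditions, so regularity is open and generic. Subfamilies of a regular family are regular for the corresponding subtuples of $\mathbf g$.

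Call an index $j$ *forced* if $S\subseteq K_j$ for regular $\mathbf A$. This is an equality of two minimal dimensions, so it does not depend on which regular family is used. When studying forced indices, we may therefore impose finitely many further generic conditions on $\mathbf A$.

**Lemma 2.** *If every $\mathbf g\in G^N$ has a forced index, then generic families are synchronizing.*

*Proof.* Take $\mathbf A$ regular for all of the finitely many $\mathbf g$. Let $j$ be forced for $\mathbf g$. The linear map $(X,Y)\mapsto X-g_jY$ vanishes on the kernel of $(X,Y)\mapsto(\Pi_i(X-g_iY))_i$, so it factors linearly through that map. This gives (1) for $\mathbf g$. Take the largest of the constants. ∎

### 4.2. Disjoint Subfamilies with Equal Joins

**Lemma 3.** *Let $P$ be a finite lattice of height at most $r$, with least element $\hat0$, and let $n,r\ge1$. Let $x_1,\dots,x_N\in P\setminus\{\hat0\}$ with $N\ge nr$, and write $x_J=\bigvee_{j\in J}x_j$. Then there are pairwise disjoint nonempty sets $J_1,\dots,J_n\subseteq[N]$ with $x_{J_1}=\dots=x_{J_n}$.*

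For the lattice of flats of a matroid, this follows from Edmonds's base packing theorem [15]. For Boolean lattices it follows from Lindström's theorem on equal unions [16]. Our lattices need not have a submodular height function, so we use topology. Treating primes first and then multiplying follows the pattern of Alon, Frankl and Lovász [17].

We need Dold's theorem [18,19]: *there is no $\mathbb Z_p$-equivariant continuous map from a $k$-connected $\mathbb Z_p$-space to a finite free $\mathbb Z_p$-simplicial complex of dimension at most $k$.*

**Lemma 4.** *Let $p$ be prime, $r\ge1$ and $N\ge pr$. Let $\phi$ be an order-preserving map from the subsets of $[N]$ onto a poset $Q$ of height at most $r$. Then $\phi(J_1)=\dots=\phi(J_p)$ for some pairwise disjoint sets $J_i$ that are not all empty.*

*Proof.* The tuples $(J_1,\dots,J_p)$ of pairwise disjoint sets, not all empty, form the face poset of the join of $N$ discrete sets of $p$ points. This complex is $(N-2)$-connected.

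Suppose the lemma fails. Then $(J_i)_i\mapsto(\phi(J_i))_i$ is an order-preserving map into $Q^p\setminus\Delta$, where $\Delta$ is the diagonal. It commutes with cyclic shifts, so it induces an equivariant map of order complexes. The action on the target complex is free. Indeed, a chain mapped to itself is fixed elementwise, and since $p$ is prime only diagonal tuples are fixed by a nontrivial shift.

A chain in $Q^p$ has at most $pr+1$ elements. The least and greatest elements of $Q^p$ exist and lie in $\Delta$. So a chain in $Q^p\setminus\Delta$ has at most $pr-1$ elements, and the target has dimension at most $pr-2\le N-2$. This contradicts Dold's theorem. ∎

*Proof of Lemma 3.* We use induction on $n$, for all lattices at once. The case $n=1$ is trivial. Write $n=ap$ with $p$ prime, and assume the lemma for $a$.

For $J\subseteq[N]$, call $y\in P$ *$J$-packed* if $J$ contains $a$ pairwise disjoint sets, possibly empty, each with join $y$. Thus $\hat0$ is always packed. We have the following rule:

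(∗) If $y$ is $J$-packed, and $I_1,\dots,I_a\subseteq J$ are pairwise disjoint with $y\vee x_{I_i}=z$ for all $i$, then $z$ is $J$-packed.

To see this, add the indices $j\in I_i$ with $x_j\not\le y$ to the $i$-th set witnessing $y$. The sets stay disjoint, because the witnesses contain only indices with $x_j\le y$.

By (∗), the $J$-packed elements are closed under joins. Let $c(J)$ be the largest one. It increases with $J$. Let $\operatorname{ht}(y)$ be the height of the interval $[\hat0,y]$. For every $z>c(J)$ we claim that
$$\#\{j\in J:\ x_j\le z,\ x_j\not\le c(J)\}<a\big(\operatorname{ht}(z)-\operatorname{ht}(c(J))\big). \tag{2}$$
The interval $[c(J),z]$ has height at most $\operatorname{ht}(z)-\operatorname{ht}(c(J))$. If (2) failed, the induction hypothesis would apply in this interval to the elements $c(J)\vee x_j$ for the indices counted in (2). By (∗), it would give a $J$-packed element larger than $c(J)$. This proves (2).

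Define the order-preserving map
$$\phi(J)=J\cup\{j\in[N]:x_j\le c(J)\}.$$
We have $c(\phi(J))=c(J)$. Indeed, if $I_1,\dots,I_a$ witness that $c(\phi(J))$ is $\phi(J)$-packed, then (∗), applied to $y=c(J)$ and the sets $I_i\cap J$, shows that it is $J$-packed. In particular, each set $J$ in the image $Q$ of $\phi$ contains every $j$ with $x_j\le c(J)$.

On $Q$, ordered by inclusion, consider
$$\psi(J)=a\operatorname{ht}(c(J))+\#\{j\in J:x_j\not\le c(J)\}.$$
Let $J\subsetneq J'$ lie in $Q$. If $c(J)=c(J')$, every index of $J'\setminus J$ adds one to the second term. If $c(J)<c(J')$, apply (2) with $z=c(J')$. In both cases $\psi(J)<\psi(J')$. Also $0\le\psi\le ar$. This is clear if $c(J)$ is the top element, and otherwise it follows from (2) with $z$ the top element. Hence $Q$ has height at most $ar$.

Since $N\ge p\cdot ar$, Lemma 4 gives pairwise disjoint $J_1,\dots,J_p$, not all empty, with the same value of $\phi$. They therefore have the same value $y$ of $c$. If $y=\hat0$, then $\phi(J_i)=J_i$, so the $J_i$ are equal and disjoint, hence all empty. Thus $y\ne\hat0$. Each $J_i$ then contains $a$ disjoint nonempty sets with join $y$, which gives $ap=n$ such sets in total. ∎

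### 4.3. The Upper Bound in Theorem 1

By Lemma 2, it suffices to prove the following. The substitution of basis vectors in the proof adapts the spanning tree argument for point sets in [11], and in the work of Hair and Sahai described in [10].

**Proposition 1.** *If $N\ge(h+1)n$, then every $\mathbf g\in G^N$ has a forced index.*

*Proof.* Put
$$\Gamma_j=\{(g_jy,y):y\in\widehat{\mathcal V}\},\qquad\Gamma_J=\bigcap_{j\in J}\Gamma_j,\qquad\Gamma_\emptyset=\widehat{\mathcal V}^2 .$$
Under reverse inclusion, the $\Gamma_J$ form a finite lattice whose join is intersection. No $\Gamma_j$ equals the least element $\Gamma_\emptyset$.

In any chain, all members other than $\Gamma_\emptyset$ are contained in a common $\Gamma_i$. If $\Gamma_J\subseteq\Gamma_i$, then
$$\Gamma_J=\{(g_iy,y):y\in\widehat{\mathcal V}^H\},\qquad H=\langle g_i^{-1}g_j:j\in J\rangle .$$
So the lattice has height at most $h+1$. Lemma 3 gives disjoint nonempty sets $J_1,\dots,J_n$ with $\Gamma_{J_1}=\dots=\Gamma_{J_n}$. This common space equals $\Gamma_J$, where $J=\bigcup_iJ_i$.

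The space $K=\bigcap_{j\in J}K_j$ is contained in $S_J$ for every family of parameters. Consider the following special family. For $j\in J_i$, set $\alpha^{(j)}_\ell=e_i$ if $i\le n_\ell$, and $\alpha^{(j)}_\ell=0$ otherwise. Let $(X,Y)\in S_J$ for this family. The $i$-th columns of $X_\ell$ and $Y_\ell$, viewed as a pair in $\widehat{\mathcal V}^2$, lie in $\Gamma_{J_i}=\Gamma_J$. This holds for all $\ell$ and all $i\le n_\ell$, so $(X,Y)\in K$.

The minimum of $\dim S_J$ is therefore $\dim K$. For regular families we get $S\subseteq S_J=K$, so every $j\in J$ is forced. ∎

### 4.4. The Upper Bound in Theorem 2

For a single block, $h$ may equal $m$, and then Proposition 1 gives only $(m+1)n$. The next result removes the extra $n$.

**Proposition 2.** *Let $L=1$ and $m,n\ge2$. If $N\ge mn$, then every $\mathbf g\in G^N$ has a forced index.*

We may take $N=mn$ and identify $G$ with a group of unitary matrices. Suppose that no index is forced. Then $S\ne0$.

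*Proof for $m\ge3$.* We begin with two observations.

(a) No matrix occurs $n$ times in $\mathbf g$. Otherwise its indices would be forced, by full spark.

(b) For regular families, $\dim S_J>N-|J|$ for every $J$. Since $S\neq0$, it suffices to show that $S_{J\cup\{j\}}\ne S_J$ whenever $j\notin J$. If equality held for one regular family, it would hold for all of them. Varying $\alpha^{(j)}$ in a small open set leaves $S_J$ unchanged. For $(X,Y)\in S_J$, the matrix $X-g_jY$ would then annihilate an open set, so $j$ would be forced.

Call indices $i,j$ *far* if $\operatorname{rank}(g_i-g_j)\ge2$. Suppose there are $n$ disjoint far pairs, with union $J$. Set both parameters of the $s$-th pair equal to $e_s$. For this family, and hence for regular ones, $\dim S_J\le n(m-2)=N-|J|$. This contradicts (b).

Choose a largest collection of disjoint far pairs. It has at most $n-1$ pairs. The set $R$ of remaining indices contains no far pair, and $|R|\ge3n-2(n-1)=n+2$. Multiplying $X$ and all $g_j$ on the left by one group element, we may assume that the identity occurs in $R$. By (a), some other matrix occurs in $R$ too. It is unitary and differs from $I$ in rank one, so it equals $I+cuu^*$ for a unit vector $u$ and some $c\neq0$. Let $G_u$ be the subgroup fixing $u^\perp$ pointwise.

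We claim that for $g\notin G_u$ there is at most one $\gamma\in G_u$ with $\operatorname{rank}(g-\gamma)\le1$. Suppose $\gamma\ne\gamma'$ both have this property. Then $\gamma^{-1}g=I+c_1vv^*$ and $\gamma^{-1}\gamma'=I+c_2uu^*$, with $v$ a unit vector and $c_1c_2\ne0$. Their difference has rank at most one, so $v$ is parallel to $u$. This gives $g\in G_u$, and the claim follows.

By the claim, all matrices indexed by $R$ lie in $G_u$. By the claim and (a), every index $i$ with $g_i\notin G_u$ is far from at least $|R|-(n-1)\ge3$ indices of $R$. If both matrices of a chosen pair lay outside $G_u$, we could replace that pair by two disjoint far pairs. So at most $n-1$ indices have $g_i\notin G_u$, and $J=\{j:g_j\in G_u\}$ has more than $2n$ elements.

Apply Proposition 1 to $G_u$ acting on the line $\mathbb Fu$, where the height is at most one. For generic parameters it gives $j_0\in J$ such that $u^*(X-g_{j_0}Y)=0$ on $S_J$. For $j\in J$, the matrix
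$$(I-uu^*)(X-g_jY)=(I-uu^*)(X-Y)$$
does not depend on $j$. On $S_J$ it annihilates every $\alpha^{(j)}$ with $j\in J$, so it vanishes. Hence $j_0$ is forced, a contradiction. ∎

*Proof for $m=2$.* Now $N=2n$. Give $W=\mathbb F^2\oplus\mathbb F^2$ the nondegenerate form
$$[(x,y),(x',y')]=x^*x'-y^*y'.$$
In this proof $\perp$ refers to this form. Since $g_j$ is unitary, its graph $\Gamma_j$ satisfies $\Gamma_j^\perp=\Gamma_j$.

Regard $(X,Y)$ as a linear map $Z:\mathbb F^n\to W$. Then $S$ is the kernel of
$$\Phi_{\mathbf A}:\operatorname{Hom}(\mathbb F^n,W)\to\bigoplus_jW/\Gamma_j,\qquad Z\mapsto(Z\alpha^{(j)}+\Gamma_j)_j,$$
a map between spaces of dimension $4n$. For regular $\mathbf A$, let $B\subseteq W$ be the sum of the images of all $Z\in S$. As no index is forced, $B\not\subseteq\Gamma_j$ for every $j$. We exclude each value of $\dim B$ for generic $\mathbf A$.

*Case 1: $\dim B\le1$.* Then $B\cap\Gamma_j=0$ for all $j$. Each $Z\in S$ annihilates all the $\alpha^{(j)}$, so $S=0$, a contradiction.

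*Case 2: $\dim B\ge3$.* The map $\Phi_{\mathbf A}$ depends linearly on $\mathbf A$ and has maximal rank. By a standard property of spaces of matrices,
$$\Phi_{\mathbf A'}(S)\subseteq\operatorname{im}\Phi_{\mathbf A}\quad\text{for every family }\mathbf A'. \tag{3}$$
Indeed, let $Z_1,\dots,Z_\rho$ be a basis of a complement of $S$, and let $Z\in S$. The images of $Z_1,\dots,Z_\rho,Z/t$ under $\Phi_{\mathbf A+t\mathbf A'}$ are dependent. Letting $t\to0$ gives (3).

Using the form, identify the annihilator of $\operatorname{im}\Phi_{\mathbf A}$ with
$$\Lambda=\Big\{(w_j)\in\bigoplus_j\Gamma_j:\ \sum_jw_j\,\alpha^{(j)*}=0\Big\}.$$
Then $\dim\Lambda=\dim S>0$. Apply (3) to families $\mathbf A'$ with a single nonzero vector. This shows that $w_j\in B^\perp$ for all $(w_j)\in\Lambda$ and all $j$. Hence $B^\perp$ is a line $\mathbb Fw$.

Let $k$ be the number of indices with $w\in\Gamma_j$. By full spark, $\dim S=\dim\Lambda=k-n$. The row vectors $b$ annihilating the other $2n-k$ parameters also form a space of dimension $k-n$, and each map $Z=wb$ lies in $S$. These maps therefore exhaust $S$. So $B=\mathbb Fw$, a contradiction.

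*Case 3: $\dim B=2$.* Let $B$ range, for the moment, over all planes in $W$ different from every $\Gamma_j$. We first show that the configuration $(B;(B\cap\Gamma_j)_j)$ has only finitely many isomorphism types. We may fix which intersections are lines and which of these lines coincide. With at most three distinct lines there is then only one type, so assume there are more.

Suppose first that $B\cap\Gamma_i$ and $B\cap\Gamma_k$ are distinct lines for some $i,k$ with $\Gamma_i\cap\Gamma_k\ne0$. Then $\Gamma_i\cap\Gamma_k=\mathbb Fw$ with $w\notin B$, and $B\subseteq\Gamma_i+\Gamma_k=w^\perp$. The quotient map identifies $B$ with $w^\perp/\mathbb Fw$. The image of $\Gamma_j\cap w^\perp$ in this quotient is a line: either $w\in\Gamma_j\subseteq w^\perp$, or $w\notin\Gamma_j$ and $\dim(\Gamma_j\cap w^\perp)=1$. Each nonzero $B\cap\Gamma_j$ maps onto that line, which does not depend on $B$.

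Otherwise, any two graphs that meet $B$ in distinct lines are complementary in $W$. Say the indices $1,2,3$ give distinct lines. Choose a basis $b_1\in\Gamma_1$, $b_2\in\Gamma_2$ of $B$ with $b_1+b_2\in\Gamma_3$. If $B\cap\Gamma_j$ is a line different from the first two, it is spanned by some $b_1+t_jb_2$, and $\Gamma_j$ is the graph of an isomorphism $E_j:\Gamma_1\to\Gamma_2$. Then $E_jb_1=t_jE_3b_1$, so $t_j$ is an eigenvalue of $E_3^{-1}E_j$. This leaves finitely many possibilities, and finiteness is proved.

Next fix proper subspaces $M_1,\dots,M_{2n}$ of $\mathbb F^2$. We claim that, for generic $\mathbf A$, all linear maps $Z:\mathbb F^n\to\mathbb F^2$ with $Z\alpha^{(j)}\in M_j$ for every $j$ take values in one line. We may enlarge each $M_j$ to a line. If some line occurs $n$ times, the claim follows from full spark. Otherwise, order the indices so that equal lines are consecutive. Then $M_s\ne M_{s+n}$ for $s\le n$. The choice $\alpha^{(s)}=\alpha^{(s+n)}=e_s$ forces $Z=0$, and hence so does a generic choice.

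The finite list of types does not depend on $\mathbf A$, so we may take $\mathbf A$ generic for all of them. Then the images of the maps in $S$ cannot span a plane $B$. This is the last contradiction. ∎

*Proof of Theorem 2(i).* Fix $\mathbf g$ and generic parameters. The space $S$ is the direct sum of the corresponding spaces $S^\ell$ for the blocks. Let $U_\ell$ be the set of indices that are not forced for block $\ell$. If $n_\ell=1$, then $U_\ell$ is empty. We claim that $|U_\ell|\le m_\ell n_\ell-1$ when $n_\ell\ge2$.

For $m_\ell\ge2$, a larger $U_\ell$ would contain a forced index, by Proposition 2 applied to the subtuple it indexes.

For $m_\ell=1$, the $g_j$ act as scalars and $N\ge2n_\ell-2+C_{\mathbb F}$. Some index $j_0$ is forced for this block. Over $\mathbb C$ this is Proposition 1, and over $\mathbb R$ it holds because one of the two signs occurs $n_\ell$ times. For $j\in U_\ell$ the scalars $g_j$ and $g_{j_0}$ differ, so $Y_\ell\alpha^{(j)}_\ell=0$ on $S^\ell$. If $|U_\ell|\ge n_\ell$, this gives $S^\ell=0$, which makes every index forced. The claim follows.

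Since $N>\sum_\ell|U_\ell|$, some index is forced for all blocks. Apply Lemma 2. ∎

### 4.5. The Lower Bounds

A *collision* is a pair $X\notin GY$ with $\Pi_jX\in G\,\Pi_jY$ for all $j$. A collision prevents $F_{\mathbf A}$ from being injective, whatever $f$ is.

The next lemma concerns how many functionals are needed for one of them to separate any given distinct points. That question also arises for antisymmetric functions; see [20] and the references there. We include a proof of the bound we need.

**Lemma 5.** *Let $m\ge1$ and $n\ge2$. For any list of at most $mn-1$ vectors $\alpha^{(j)}\in\mathbb F^n$, there is $Y\in\mathbb F^{(m+1)\times n}$ with distinct rows summing to zero such that each $Y\alpha^{(j)}$ has two equal entries.*

*Proof.* View the $\alpha^{(j)}$ as functionals on row vectors. We build sets $P_1\subset\dots\subset P_m$ with $|P_s|=s+1$ such that at most $(m-s)n$ of the functionals are injective on $P_s$. Let $P_1=\{0,p\}$, where $p\ne0$ is annihilated by $n-1$ of the functionals, or by all of them if there are fewer.

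Given $P_s$, select $n$ functionals that are injective on it, or all of them if there are fewer. If they do not span, add a point outside $P_s$ on which they all vanish. If they form a basis $\beta_1,\dots,\beta_n$, add the point $q$ with $q\beta_i=0$ for $i<n$ and $q\beta_n=p\beta_n$. This point is new: if $q\in P_s$, injectivity of $\beta_1$ would give $q=0$ and injectivity of $\beta_n$ would give $q=p$. In both cases the selected functionals cease to be injective.

Take the points of $P_m$, minus their mean, as the rows of $Y$. ∎

**Lemma 6.** *Let a nontrivial finite group $G$ of scalars act on $\mathbb F^{\oplus n}$. Every family of $2n-2$ parameters has a collision. If $|G|\ge3$, so does every family of $2n-1$ parameters.*

*Proof.* Suppose the parameters split into two sets annihilated by nonzero row vectors $a$ and $b$ respectively, as in the complement property argument of [21]. Choose $\omega\in G\setminus\{1\}$ and solve $x-y=a$, $x-\omega y=tb$. For $\zeta\in G$,
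$$(1-\omega)(x-\zeta y)=(\zeta-\omega)a+(1-\zeta)tb .$$
For all but finitely many $t$ this is nonzero for every $\zeta$, and $(x,y)$ is a collision. This covers $N=2n-2$, and also $N=2n-1$ without full spark.

Now let $N=2n-1$ with full spark, and let $|G|\ge3$. Choose $g_j\in G$ with no value occurring more than $n-1$ times. The $2n-1$ equations $(x-g_jy)\alpha^{(j)}=0$ have a solution $(x,y)\ne0$. If $x=\zeta y$ with $\zeta\in G$, then $y$ annihilates at least $n$ parameters, so $x=y=0$. Hence $(x,y)$ is a collision. ∎

*Proof of Theorem 2(ii).* If $N_*=2n-2+C_{\mathbb F}$, let the scalar group of order $1+C_{\mathbb F}$ act on $\mathcal V$. Apply Lemma 6 in one row of a block with $n_\ell=n$.

Otherwise, let $\widetilde G=\prod_\ell S_{m_\ell+1}$ act on the sum-zero hyperplanes $\mathcal V_\ell\subset\mathbb F^{m_\ell+1}$. Let $G$ be the kernel of the product of the signs. If $N<N_*$, we can assign each index $j$ to a block with $n_\ell\ge2$ so that block $\ell$ receives at most $m_\ell n_\ell-1$ indices. Choose $Y_\ell$ by Lemma 5 for the vectors $\alpha^{(j)}_\ell$ with $j$ assigned to $\ell$. If $n_\ell=1$, take any $Y_\ell\in\mathcal V_\ell$ with distinct entries.

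Let $X=\tau Y$ with $\tau\in\widetilde G\setminus G$. The stabilizer of $Y$ in $\widetilde G$ is trivial, so $X\notin GY$. Each $\Pi_jY$ is fixed by a transposition $\sigma_j$. Thus $\Pi_jX=\tau\sigma_j\Pi_jY$ with $\tau\sigma_j\in G$, and $(X,Y)$ is a collision. ∎

*Proof of sharpness in Theorem 1.* Take $L=1$ and $m=h+1$ in the last construction. Then $G$ is the alternating group $A_{m+1}$, and every family with $N<mn$ has a collision. Only transpositions have a fixed space of codimension one, so the height is at most $m-1$. The subgroups $A_2\subset A_3\subset\dots\subset A_{m+1}$ have distinct fixed spaces, so the height equals $m-1=h$. ∎

## 5. Proof of Theorem 3

### 5.1. Existence of Stable Lifts

We use two results on complex phase retrieval. For $s\ge2$, a generic family of at least $4s-4$ vectors $\beta_j\in\mathbb C^s$ determines every row vector $x$, up to a unimodular factor, from the numbers $|x\beta_j|$ [22]. For every family with this property there is a constant $C$ such that [23]
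$$\min_{|\zeta|=1}\|x-\zeta y\|\le C\max_j\big||x\beta_j|-|y\beta_j|\big|\quad\text{for all }x,y. \tag{4}$$

*Proof of Theorem 3(i).* Put $N_0=\max\{4,h_T+1\}\,n$. Take $\mathbf A$ with full spark in each block. Over $\mathbb C$, require also that every $N_0$ of the parameters satisfy (4) in each block with $n_\ell\ge2$. These conditions are generic. Below, $C$ denotes constants depending only on the action and on $\mathbf A$.

Fix $X,Y,g_1,\dots,g_N$, and let $\varepsilon=\max_j\|\Pi_j(X-g_jY)\|$. If $n_\ell=1$, then $\|X_\ell-g_jY_\ell\|\le C\varepsilon$ for every $j$. We may therefore discard these blocks and assume $G=G'$.

Some coset $Tg$ contains $g_j$ for all $j$ in a set $J$ of size $N_0$. Replacing $Y$ by $gY$ and $g_j$ by $g_jg^{-1}$, we may assume $g_j\in T$ for $j\in J$. If $T$ is trivial, full spark gives $\|X-Y\|\le C\varepsilon$, which proves (1).

Otherwise $\mathbb F=\mathbb C$ and $T$ is a torus. Choose an orthonormal eigenbasis for $T$ in each $\mathcal V_\ell$. List the rows of all blocks of $X$ and $Y$ as $x_k$ and $y_k$, ordered so that $\|y_1\|\ge\|y_2\|\ge\cdots$. Let $\chi_k$ be the character by which $T$ acts on row $k$.

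*Step 1: one row.* Let row $k$ belong to block $\ell$. By (4) there is a unimodular $\zeta_k$ with $\|x_k-\zeta_ky_k\|\le C\varepsilon$. Hence
$$|\zeta_k-\chi_k(g_j)|\,\big|y_k\alpha^{(j)}_\ell\big|\le C\varepsilon\qquad(j\in J).$$
By full spark there is $c>0$, depending only on $\mathbf A$, such that $|y_k\alpha_\ell^{(j)}|\ge c\|y_k\|$ for all but at most $n-1$ indices $j\in J$. Call the indices satisfying this inequality *good for $k$*. Then
$$\|x_k-\chi_k(g_j)y_k\|\le C\varepsilon\qquad\text{if $j$ is good for $k$.} \tag{5}$$

*Step 2: all rows.* Call $k$ a *pivot* if $\chi_k$ is not in the group generated by $\chi_1,\dots,\chi_{k-1}$. Put $T_k=\bigcap_{i\le k}\ker\chi_i$, with $T_0=T$. If $k$ is a pivot, then $\chi_k$ is nontrivial on $T_{k-1}$ by Pontryagin duality. So the fixed space of $T_k$ is strictly larger than that of $T_{k-1}$, and there are at most $h_T$ pivots.

Since $|J|>(h_T+1)(n-1)$, we can fix $j\in J$ that is good for all pivots. For any other row $k$, we can also choose $j'\in J$ that is good for $k$ and for all pivots. Write $\chi_k=\prod_i\chi_i^{\nu_i}$, the product being over pivots $i<k$. The integers $\nu_i$ can be chosen to depend only on $k$ and the ordering of the rows, so they are uniformly bounded. Using $\|y_k\|\le\|y_i\|$, and (5) for both $j$ and $j'$, we get
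$$|\chi_k(g_j)-\chi_k(g_{j'})|\,\|y_k\|\le\sum_i|\nu_i|\,|\chi_i(g_j)-\chi_i(g_{j'})|\,\|y_i\|\le C\varepsilon .$$
Together with (5) for $k$ and $j'$, this gives $\|x_k-\chi_k(g_j)y_k\|\le C\varepsilon$. Thus $\|X-g_jY\|\le C\varepsilon$, which proves (1). ∎

### 5.2. The Obstruction

The following argument extends the instability found for $U(m)$ in [12].

*Proof of Theorem 3(ii).* The group $T$ embeds in the product of its images on the spaces $\mathcal V_\ell$ with $n_\ell\ge2$. For some such $\ell$, the Lie algebra $\mathfrak t$ of the image is therefore nonzero if $\mathbb F=\mathbb R$, and nonabelian if $\mathbb F=\mathbb C$. We claim that there are $v,w\in\mathcal V_\ell$ with
$$\|w\|=1,\qquad\mathbb Fw\subseteq\mathfrak t\,v. \tag{6}$$

Over $\mathbb R$, take any unit vector of the form $w=\xi v$ with $\xi\in\mathfrak t$. Over $\mathbb C$, the nonabelian compact Lie algebra $\mathfrak t$ contains a copy of $\mathfrak{su}(2)$. Let $E$ and $E^*$ be its raising and lowering operators, so that $cE^*-\bar cE\in\mathfrak t$ for all $c\in\mathbb C$. Let $v$ be a highest weight vector of a nontrivial irreducible summand. Then $Ev=0$ and $w=E^*v\ne0$, so $(cE^*-\bar cE)v=cw$. Rescaling $v$ gives (6).

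Choose orthonormal row vectors $a,b$ of length $n_\ell$ such that $a\alpha^{(j)}_\ell\ne0$ whenever $\alpha^{(j)}_\ell\ne0$. Define $Y$ and $X_t$ to vanish outside block $\ell$, and in that block put
$$Y=va,\qquad X_t=va+t\,wb .$$
For every $g\in G$ we have $(X_t-gY)b^*=tw$. Hence $d(X_t,Y)\ge t$.

If $\alpha_\ell^{(j)}=0$, then $\Pi_jX_t=\Pi_jY$. Otherwise (6) gives $\xi_j\in\mathfrak t$ with $(a\alpha^{(j)}_\ell)\,\xi_jv=(b\alpha^{(j)}_\ell)\,w$. Therefore
$$\Pi_jX_t=(I+t\xi_j)\Pi_jY=e^{t\xi_j}\Pi_jY+O(t^2).$$
Since $e^{t\xi_j}$ is the action on $\mathcal V_\ell$ of an element of $G$, we get $d(\Pi_jX_t,\Pi_jY)=O(t^2)$ for every $j$. As $f$ is Lipschitz, this proves (ii). The final assertion of the theorem follows from (i), (ii) and Lemma 1. ∎

## 6. Conclusions and Discussion

For finite groups, the worst-case number of lifting parameters is now known exactly in two senses. It is $(h+1)n$ in terms of the height of the action, and $N_*$ in terms of the dimensions and multiplicities. Generic parameters attain both bounds and preserve the bi-Lipschitz property. For compact groups, the existence of a stable lift is decided by the identity component.

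Several questions remain. An individual action may need fewer parameters than the worst case, as the sorting embedding shows, and we do not determine the threshold of each action. The count in Theorem 3(i) is not claimed to be optimal. We do not know whether every injective lift of a bi-Lipschitz map is bi-Lipschitz for the infinite groups covered there. Finally, our proofs do not estimate the constant in (1), and it would be useful to know how it behaves for random parameters.

## References

1. Cahill, J.; Iverson, J.W.; Mixon, D.G. Towards a bilipschitz invariant theory. *Appl. Comput. Harmon. Anal.* **2024**, *72*, 101669.
2. Cahill, J.; Iverson, J.W.; Mixon, D.G.; Packer, D. Group-invariant max filtering. *Found. Comput. Math.* **2025**, *25*, 1047–1084.
3. Balan, R.; Tsoukanis, E. G-invariant representations using coorbits: Bi-Lipschitz properties. arXiv:2308.11784, **2023**.
4. Draisma, J.; Kemper, G.; Wehlau, D. Polarization of separating invariants. *Canadian J. Math.* **2008**, *60*, 556–571.
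5. Domokos, M. Typical separating invariants. *Transform. Groups* **2007**, *12*, 49–63.
6. Chen, G. A lifting framework for constructing group-invariant embeddings. *Preprints* **2026**, doi:10.20944/preprints202604.0336.v1.
7. Dym, N.; Gortler, S.J. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.* **2025**, *25*, 375–415.
8. Balan, R.; Haghani, N.; Singh, M. Permutation-invariant representations with applications to graph deep learning. *Appl. Comput. Harmon. Anal.* **2025**, *79*, 101798.
9. Dym, N.; Wellershoff, M.; Tsoukanis, E.; Levy, D.; Balan, R. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, **2025**.
10. Lester, C.G.; Sørensen, R.H. How many sorted projections determine any $n$ points in $\mathbb R^k$? arXiv:2611.06470, **2026**.
11. Matoušek, J.; Přívětivý, A.; Škovroň, P. How many points can be reconstructed from $k$ projections? *SIAM J. Discrete Math.* **2008**, *22*, 1605–1623.
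12. Balan, R.; Dock, C.B. Lipschitz analysis of generalized phase retrievable matrix frames. *SIAM J. Matrix Anal. Appl.* **2022**, *43*, 1518–1571.
13. Anderson, C. Bilipschitz polarization of orthogonal quotients. arXiv:2612.00493, **2026**.
14. Cameron, P.J.; Solomon, R.; Turull, A. Chains of subgroups in symmetric groups. *J. Algebra* **1989**, *127*, 340–352.
15. Edmonds, J. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards* **1965**, *69B*, 73–77.
16. Lindström, B. A theorem on families of sets. *J. Combin. Theory Ser. A* **1972**, *13*, 274–277.
17. Alon, N.; Frankl, P.; Lovász, L. The chromatic number of Kneser hypergraphs. *Trans. Amer. Math. Soc.* **1986**, *298*, 359–370.
18. Dold, A. Simple proofs of some Borsuk–Ulam results. *Contemp. Math.* **1983**, *19*, 65–69.
19. Matoušek, J. *Using the Borsuk–Ulam Theorem*; Springer: Berlin, Germany, 2003; Section 6.2.
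20. Chen, Z.; Lu, J. Exact and efficient representation of totally anti-symmetric functions. arXiv:2311.05064, **2023**.
21. Balan, R.; Casazza, P.; Edidin, D. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* **2006**, *20*, 345–356.
22. Conca, A.; Edidin, D.; Hering, M.; Vinzant, C. An algebraic characterization of injectivity in phase retrieval. *Appl. Comput. Harmon. Anal.* **2015**, *38*, 346–356.
23. Balan, R.; Zou, D. On Lipschitz analysis and Lipschitz synthesis for the phase retrieval problem. *Linear Algebra Appl.* **2016**, *496*, 152–181.
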